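# Trading Node Degree for Construction Time in Topic-based Publish/Subscribe Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A topic-connected overlay (TCO) lets a publish/subscribe system deliver each message using only the subscribers of its topic. The MinMax-TCO problem asks for a TCO of smallest maximum degree. Known logarithmic approximations take time quadratic in the number of nodes, and their faster divide-and-conquer variants have no comparable worst-case guarantee. In this paper, we study how much node degree must be given up for speed.

Consider $n$ nodes and a topic set $T$, with subscriptions of total size $N$ and maximum size $\sigma$. For every $\delta\in[0,1]$ and every workload, we give a randomized $O(\sigma^\delta\log N)$-approximation with expected running time $\tilde O(N(n^{1-\delta}+\sigma))$. Under the Hitting Set conjecture for randomized algorithms, a polynomial loss is unavoidable: for every $\delta>0$ there is an $\varepsilon>0$ such that ratio $\sigma^\varepsilon$ is impossible in time $n^{2-\delta}|T|^{O(1)}$, and ratio $N^\varepsilon$ is impossible in time $O(N^{2-\delta})$. Both results also hold for the average degree. Finally, we prove without any conjecture that if nodes choose their partitions non-adaptively from their own subscriptions, then ratio $\sigma^\delta$ requires cost $n^{2-\delta-o(1)}$.

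## I. Introduction

Topic-based publish/subscribe (pub/sub) is a standard way to distribute news feeds, market data and application events. Large deployments forward messages over an overlay network. Two properties of this overlay are especially valuable. It should be *topic-connected* [2], so that no node relays traffic it did not ask for. It should also have low degree, since every link must be maintained. The MinMax-TCO problem of Onus and Richa [3] combines the two, and their greedy algorithm approximates it within a logarithmic factor.

The greedy algorithm looks at all pairs of nodes, and its fast implementation takes $O(n^2|T|)$ time [1]. At the other extreme, building a separate ring for each topic takes linear time, but its ratio can be proportional to the largest subscription size $\sigma$. Chen, Vitenberg and Jacobsen [1] sought the degree of the first method at a fraction of its cost. They set aside the *bulk* subscribers, which have more than $\eta$ topics, partition the other nodes at random, and join the partitions through representatives. This works well in their experiments. However, their degree bound has an additive term $\eta$ and refers to the optimum of a reduced instance, and the representative sets need not be small.

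This leaves a basic question. *Can a TCO of near-optimal degree be built on every workload in substantially less than quadratic time? If not, what does a given speedup cost?*

The main contribution of this paper is an answer consisting of three results.

1. **An algorithm (Theorem 1).** With a set $B$ of bulk subscribers, ratio $O(\eta^\delta\log N)$ is achievable in expected time $\tilde O(N(n^{1-\delta}+|B|+\min\{\eta,n\}))$. Taking $\eta=\sigma$ interpolates between the two classical methods. Another choice gives ratio $O(N^{\delta^2}\log N)$ in time $\tilde O(N^{2-\delta})$ for $\delta\le 1/2$.
2. **A barrier for all algorithms (Theorem 2).** Under the Hitting Set conjecture for randomized algorithms, every polynomial speedup costs a polynomial factor in the degree. This holds even when the optimal degree is at most 3. In particular, polylogarithmic ratios require time $N^{2-o(1)}$.
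3. **The exponent for local partitioning (Theorem 3).** Suppose that each node picks its partitions using only its identifier, its subscription and shared randomness, and that edges stay inside partitions. Then ratio $\sigma^\delta$ requires partitions of total cost $n^{2-\delta-o(1)}$, where we count memberships and candidate pairs. No conjecture is needed.

The first two results also apply to MinAvg-TCO, which minimizes the number of edges. Under the conjecture, they show for both problems that *a polynomial approximation factor is necessary and sufficient for truly subquadratic time*. They do not determine the best exponent for general algorithms. Theorem 3 has the same exponent as Theorem 1, but its model excludes adaptive algorithms, including ours.

The algorithm divides the nodes by sampled topics: each sampled topic defines a subproblem on its subscribers. Two nodes with much to gain from an edge are likely to stay together. The obstacle is that subproblems may fail to shrink, and that the value of an edge changes whenever another edge is added. We therefore add edges *before* each division. If a node would meet too many candidates in the subproblems, then a good edge for it can be found in an expected constant number of trials. Once no such node remains, the expected number of candidate pairs drops by a factor $\eta^\delta$.

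The lower bound faces a different obstacle. Hardness results for similarity search hide one good pair, whereas a low-degree overlay needs a good partner for every node. These partners must not be overloaded, and must themselves be cheap to connect. We obtain such instances from the Hitting Set problem by removing popular partners and replicating the others.

## II. Related Work

Chockler et al. [2] introduced MinAvg-TCO and gave a logarithmic approximation. Logarithmic hardness was shown in [6], [7]. Onus and Richa introduced MinMax-TCO [3] and later considered both degree measures together [4]. Divide-and-conquer algorithms were developed in [1], [5]. We are not aware of an earlier ratio polynomially below $\sigma$ in time $n^{2-\Omega(1)}|T|^{O(1)}$, or of a fine-grained lower bound for either problem.

We borrow several techniques. The separation of bulk and lightweight subscribers is from [1], and our charging argument is in the spirit of [3]. Random labels on components are the random-mate device of parallel connectivity algorithms. Decreasing thresholds are standard in submodular maximization [8].

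Recursive splitting by sampled elements is the Chosen Path method of Christiani and Pagh [9]. The CPSJoin algorithm [10] also checks for high average similarity before splitting, and then handles the offending set by exhaustive comparison. Our sets change during the search and our nodes have capacities. We resolve high average similarity by adding edges, and charge the work to those edges.

Theorem 2 uses the distributed PCP framework of Abboud, Rubinstein and Williams [12], with the protocol of Rubinstein [13]. L. Chen [14] used it to prove a related dichotomy for maximum inner product, and Lemma 8 is a variant of these reductions. The Hitting Set conjecture is due to Abboud, Vassilevska Williams and Wang [11]. Several other fine-grained hypotheses have recently been refuted (see, e.g., [17]), but we know of no refutation of this one. Theorem 3 follows the hypercontractive approach to lower bounds for locality-sensitive filters [15], [16].

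## III. Background

An instance consists of a set $V$ of $n\ge2$ nodes, a set $T$ of topics, and a nonempty subscription $T_v\subseteq T$ for each node, given as a list. Topics without subscribers are ignored. We write $N=\sum_v|T_v|$ and $\sigma=\max_v|T_v|$, so $N\le n|T|$. The notation $\tilde O$ hides polylogarithmic factors in the input size.

An overlay is an undirected graph on $V$. The *components of topic $t$* are the connected components of the subgraph induced by the subscribers of $t$. The overlay is a *TCO* if each topic has one component.

**Definition 1.** *MinMax-TCO asks for a TCO of minimum maximum degree, denoted $D_{OPT}$. MinAvg-TCO asks for a TCO with the fewest edges. A TCO is $(D,M)$-bounded if it has maximum degree at most $D$ and at most $M$ edges.*

Keeping one spanning tree per topic shows that every TCO contains a TCO with at most $N$ edges. Given a threshold $\eta\ge2$, the *bulk* nodes are $B=\{v:|T_v|>\eta\}$ and the *lightweight* nodes are $L=V\setminus B$.

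We use two Chernoff bounds for a binomial variable $Z$. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

Only Theorem 2 needs the following conjecture and lemma. We take the conjecture to cover bounded-error randomized algorithms.

**Conjecture 1** (Hitting Set [11]). *For every $\gamma>0$ there is a $c\ge1$ such that the following cannot be decided in time $O(m^{2-\gamma})$. Given lists $X,Y$ of $m$ subsets of a universe of size $c\log m$, is there a hitting set, that is, an $x\in X$ that intersects every $y\in Y$?*

**Lemma 1** (Rubinstein [13, Theorem 3.1]). *Let Alice and Bob hold subsets of $[d]$, and let $2\le\tau\le d$. There is a protocol, computable in time $\mathrm{poly}(d)$, with the following steps. Merlin sends Alice $O(d\log\tau/\tau)$ bits. Alice and Bob toss $O(\log d)$ shared coins. Bob sends Alice $O(\tau\log\tau)$ bits, and she accepts or rejects. If the sets are disjoint, some message of Merlin makes her always accept. Otherwise, she accepts with probability at most $1/2$ for every message of Merlin.*

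## IV. Divide-and-Conquer by Topic Sampling

Throughout this section, fix $\eta\ge2$, $\delta\in[0,1]$ and positive integers $D,M$. Let $\alpha=\eta^\delta$.

### A. Nearly Greedy Phases as a Building Block

The overlay starts empty and grows in phases. At the start of a phase, consider the components of all topics that are not yet connected, and let $\Phi\le N$ be their number. Each is labeled a *source* or a *sink* by an independent fair coin. These components and labels stay fixed during the phase. Initially no source is *served*. Define

$$U_v=\{t\in T_v: v\text{'s component for }t\text{ is an unserved source}\},$$
$$H_v=\{t\in T_v: v\text{'s component for }t\text{ is a sink}\}.$$

The *contribution* of an ordered pair is $contrib(v,w)=|U_v\cap H_w|$. The operation $link(v,w)$ adds the edge $vw$. For every $t\in U_v\cap H_w$, it also serves $v$'s component for $t$, which removes $t$ from $U_u$ for all members $u$ of that component. The contribution of a link is that of its pair just before the operation.

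A node is *full* once it has taken part in $\lceil\alpha D\rceil$ links of the phase. A pair is *available* if neither node is full, and only available pairs are linked. The phase stops immediately if it reaches $\lceil\alpha M\rceil$ links. Within a phase, contributions never increase and unavailable pairs stay unavailable.

**Definition 2** (Nearly greedy phase). *A phase is nearly greedy if:*

*(i) each link has at least $1/(4\alpha)$ times the contribution of every pair available at that moment; and*

*(ii) the phase ends either by reaching $\lceil\alpha M\rceil$ links or with no available pair of positive contribution.*

**Lemma 2** (Progress of a phase). *Suppose a $(D,M)$-bounded TCO exists. If a phase is nearly greedy with probability at least $7/8$, then it decreases $\Phi$ by at least $\Phi/200$ in expectation.*

*Proof:* Let $Z$ be the number of sources served, which equals the total contribution of all links. Each served source is joined to a sink of its topic, so $\Phi$ decreases by at least $Z$.

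Fix a $(D,M)$-bounded TCO $G^*$. For each of the $\Phi$ components $C$, fix an edge of $G^*$ from $C$ to another component $C'$ of the same topic. Call $C$ *promising* if $C$ is a source and $C'$ is a sink. The number $Z^*$ of promising components has expectation $\Phi/4$.

Let $r(v,w)$ be the contribution of $(v,w)$ at the end of the phase. Each promising component is either served or counted in $r$ of its fixed edge. Hence $Z^*\le Z+\sum r(v,w)$, where the sum ranges over ordered pairs adjacent in $G^*$.

Assume the phase is nearly greedy. Let $W_u$ be the total contribution of the links at $u$, so $\sum_uW_u=2Z$. The pairs with $r(v,w)>0$ are of two kinds.

- *One of $v,w$ ends up full.* Let $u$ be the first of them to become full. All $\lceil\alpha D\rceil$ links at $u$ were made while $(v,w)$ was available, so $W_u\ge D\,r(v,w)/4$. Each node lies in at most $2D$ ordered pairs. Thus these pairs sum to at most $\sum_u 2D\cdot4W_u/D=16Z$.
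- *Neither ends up full.* Then the phase made $\lceil\alpha M\rceil$ links while $(v,w)$ was available, so $Z\ge M\,r(v,w)/4$. There are at most $2M$ such pairs, and they sum to at most $8Z$.

So $Z^*\le25Z$ in a nearly greedy phase, and $Z^*\le\Phi$ always. Therefore $25\,\mathbb EZ\ge\Phi/4-\Phi/8$. ■

### B. Divide and Conquer Steps

Fix a threshold $g\ge\alpha$. Call a pair *heavy* if it is available, its contribution is at least $g$, and the phase has not stopped. A pair that ceases to be heavy never becomes heavy again in that phase. Algorithm 1 eliminates heavy pairs of lightweight nodes, using only links of contribution at least $g/(2\alpha)$.

Let $k$ be the least integer with $\eta^k\ge n$. Then $1\le k=O(\log n)$ and $\eta^{k-1}<n$.

**Algorithm 1** Divide and conquer for lightweight nodes

```
split(P, Q, i, g)            // P, Q ⊆ L; i is the recursion depth
 1: if i = k then
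 2:    for all (v,w) ∈ P × Q do: if (v,w) is heavy then link(v,w)
 3:    return
 4: Q_t ← {w ∈ Q : w is not full, t ∈ H_w}, for each topic t
       // in lines 5-8, a node that becomes full leaves every Q_t
 5: for all v ∈ P do
 6:    while v is not full and Σ_{t ∈ U_v} |Q_t| > (g/α)|Q| do
 7:       draw (t,w) uniformly from {(t,w) : t ∈ U_v, w ∈ Q_t}
 8:       if contrib(v,w) ≥ g/(2α) then link(v,w)
 9: P_t ← {v ∈ P : v is not full, t ∈ U_v}, for each topic t
       // from here on, the lists P_t and Q_t are frozen
10: select each t with P_t, Q_t ≠ ∅ independently with probability 1/g
11: for all selected t do split(P_t, Q_t, i+1, g)
```

The arguments $P$ and $Q$ are never modified, and only nonempty lists are stored. The next lemma holds for every starting state. This is what lets us ignore the effect of one recursive call on another.

**Lemma 3** (Eliminating a heavy pair). *Let $v\in P$ and $w\in Q$. From any state, after a call $split(P,Q,i,g)$ the pair $(v,w)$ is not heavy with probability at least $1/(k-i+1)$.*

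*Proof:* We use downward induction on $i$. For $i=k$, a pair that is heavy when examined gets linked, and its contribution becomes zero.

Let $i<k$ and $\rho=1/(k-i)$. Condition on the execution up to line 9, and suppose the pair is still heavy. Then $(v,w)\in P_t\times Q_t$ for at least $g$ topics $t$. Each of these is selected independently with probability $1/g$. Each resulting call eliminates the pair with probability at least $\rho$, whatever happened before it. The pair therefore stays heavy with probability at most

$$(1-\rho/g)^g\le e^{-\rho}\le\frac1{1+\rho}=1-\frac1{k-i+1}.\qquad■$$

We store subscriptions and the sets $U_v,H_v$ in dictionaries. Then $contrib(v,w)$ can be computed in time $\tilde O(\min\{|T_v|,|T_w|\})$. An iteration of lines 6–8 takes time $\tilde O(|T_v|)$, apart from the updates caused by a link: we choose $t$ with probability proportional to $|Q_t|$, and then a uniform member of $Q_t$.

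**Lemma 4** (Running time for divide and conquer). *Each draw in line 7 leads to a link with conditional probability at least $1/2$. Excluding these iterations and the link operations, $split(L,L,0,g)$ takes expected time $\tilde O(Nn^{1-\delta})$.*

*Proof:* Let $S=\sum_{t\in U_v}|Q_t|$ at the time of a draw. A non-full $w\in Q$ is drawn with probability $contrib(v,w)/S$. The nodes that fail the test in line 8 have total contribution at most $|Q|g/(2\alpha)<S/2$. This proves the first claim.

The remaining work in a call of depth $i<k$, including the deletion of full nodes from the lists, is $\tilde O(\sum_{u\in P}|T_u|+\sum_{u\in Q}|T_u|)$. A lightweight node lies in at most $\eta$ of the lists $P_t$, and each is selected with probability at most $1/\alpha$. So the expected number of depth-$i$ calls with $u\in P$ is at most

$$(\eta/\alpha)^i\le\eta^{(1-\delta)(k-1)}\le n^{1-\delta}.$$

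The same holds for $Q$. Thus all calls of depth below $k$ cost $\tilde O(Nn^{1-\delta})$ in expectation.

Now let $\Lambda_i(v)$ be the sum of $|Q|$ over the depth-$i$ calls with $v\in P$. The sum tested in line 6 can only decrease after $v$ leaves the loop. So at line 9, either $v$ is full or $\sum_{t\in U_v}|Q_t|\le(g/\alpha)|Q|$. Since topics are selected with probability $1/g$, we get $\mathbb E\Lambda_{i+1}(v)\le\mathbb E\Lambda_i(v)/\alpha$. Hence

$$\mathbb E\Lambda_k(v)\le n\,\eta^{-\delta k}\le n^{1-\delta}.$$

The calls of depth $k$ cost $\tilde O(\sum_v|T_v|\Lambda_k(v))$, which gives the bound. ■

### C. The Complete Algorithm

Algorithm 2, called DCS, runs the above procedure for decreasing thresholds and treats bulk nodes exhaustively. Let $J=\lceil\log_2N\rceil$.

**Algorithm 2** Divide-and-Conquer by Sampling

```
DCS(η, δ, D, M)
 1: start with the empty overlay
 2: repeat ⌈600 ln(2N)⌉ times                          // one phase
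 3:    label the components, initialize U and H, reset link counts
 4:    for g = 2^J α, 2^(J-1) α, ..., α do             // one round
 5:       repeat (k+1)⌈ln(8n²(J+1))⌉ times: split(L, L, 0, g)
 6:       for all (v,w) with v ∈ B or w ∈ B do
 7:          if (v,w) is heavy then link(v,w)
 8:    for all v ∈ V and t ∈ T_v do                    // final sweep
 9:       if v is not full, t ∈ U_v, and some non-full w has t ∈ H_w
10:          then link(v,w)
11: return the overlay if it is a TCO; otherwise report failure
```

**Lemma 5** (Correctness). *If a $(D,M)$-bounded TCO exists, DCS fails with probability at most $N^{-2}$.*

*Proof:* By Lemma 3, a fixed lightweight pair is heavy after line 5 with probability at most $1/(8n^2(J+1))$. No pair with a bulk node is heavy after lines 6–7. So with probability at least $7/8$, every round of the phase ends without heavy pairs. We show that such a phase is nearly greedy.

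During round $g$, every available pair has contribution below $2g$. This follows from the previous round, or from $g\ge N$ in the first round. Every link in round $g$ has contribution at least $g/(2\alpha)$. During the sweep, available pairs have contribution below $\alpha$, and links have contribution at least 1. This proves condition (i).

Suppose the sweep finishes with $(v,w)$ available and $t\in U_v\cap H_w$. Then the test in line 9 succeeded for $(v,t)$, and the resulting link removed $t$ from $U_v$. This contradiction proves condition (ii).

By Lemma 2, the final value of $\Phi$ has expectation at most $Ne^{-3\ln(2N)}\le N^{-2}$. The overlay is a TCO exactly when $\Phi=0$. ■

**Lemma 6** (Running time for DCS). *For all $D$ and $M$, DCS takes expected time $\tilde O(N(n^{1-\delta}+|B|+\min\{\eta,n\}))$.*

*Proof:* It suffices to bound one phase. Every link has positive contribution, so a node $v$ is the first argument of at most $\min\{|T_v|,n\}$ links, all with distinct partners.

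Finding the common topics of a link takes time $\tilde O(\min\{|T_v|,|T_w|\})$. This sums to $\tilde O(N\min\{\eta,n\})$ over lightweight $v$, and to $\tilde O(N)$ for each bulk $v$. The same bounds cover the update of one union-find structure per topic at the end of the phase. Each topic leaves each $U_u$ at most once, for a total of $\tilde O(N)$.

By Lemma 4, the expected number of draws for a lightweight $v$ is at most $2\min\{\eta,n\}$. So all draws cost $\tilde O(N\min\{\eta,n\})$, and the rest of line 5 costs $\tilde O(Nn^{1-\delta})$. Lines 6–7 cost $\tilde O(N)$ per bulk node and round. Labeling costs $\tilde O(N)$. So does the rest of the sweep, using lists $Q_t$ built over all of $V$. ■

**Theorem 1** (Time–degree tradeoff). *Let $\eta\ge2$ and $\delta\in[0,1]$. If a $(D,M)$-bounded TCO exists, then with probability at least $1-N^{-2}$, DCS returns a TCO with maximum degree $O(\eta^\delta D\log N)$ and $O(\eta^\delta M\log N)$ edges. Moreover, MinMax-TCO and MinAvg-TCO can each be approximated within $O(\eta^\delta\log N)$, with the same probability, in expected time*

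$$\tilde O\big(N(n^{1-\delta}+|B|+\min\{\eta,n\})\big).$$

*Proof:* There are $O(\log N)$ phases. Each adds at most $\lceil\alpha D\rceil$ edges per node and $\lceil\alpha M\rceil$ edges in total. With Lemma 5, this gives the first claim.

If no topic has two subscribers, return the empty overlay. Otherwise, for MinMax-TCO, take $M=N$ and try $D=1,2,4,\dots$ up to $2n$, returning the first success. The first value $D\ge D_{OPT}$ is below $2D_{OPT}$ and succeeds with probability at least $1-N^{-2}$. For MinAvg-TCO, take $D=n$ and double $M$ up to $2N$ in the same way. If all attempts fail, return one path per topic. Lemma 6 bounds the time. ■

## V. Selecting Parameters

The threshold $\eta$ balances the approximation ratio against the cost of the bulk nodes. Two choices need no assumption about the workload.

**Corollary 1.** *Both problems admit randomized approximations with:*

*(a) ratio $O(\sigma^\delta\log N)$ and expected time $\tilde O(N(n^{1-\delta}+\min\{\sigma,n\}))$, for $\delta\in[0,1]$;*

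*(b) ratio $O(N^{\delta^2}\log N)$ and expected time $\tilde O(N^{2-\delta})$, for $\delta\in[0,1/2]$.*

*Proof:* For (a), take $\eta=\max\{2,\sigma\}$, so that $B=\emptyset$. For (b), take $\eta=\max\{2,N^\delta\}$. Then $|B|\le N/\eta\le N^{1-\delta}$ and $\eta=O(N^{1-\delta})$. ■

The hidden constants do not depend on $\delta$. Taking $\delta=1/\sqrt{\log_2N}$ in (b) therefore keeps the ratio $O(\log N)$ and takes time $\tilde O(N^2/2^{\sqrt{\log_2N}})$. For the skewed workloads considered in [1], one can take $\eta$ to be the smallest threshold that leaves at most $n^{1-\delta}$ bulk nodes. Table I compares the worst-case bounds.

**TABLE I.** Algorithms for MinMax-TCO

| Algorithm | Ratio | Running time |
|---|---|---|
| Ring per topic | $O(\sigma)$ | $O(N)$ |
| Greedy [1], [3] | $O(\log(n\lvert T\rvert))$ | $O(n^2\lvert T\rvert)$ |
| DCS, $\eta=\sigma$ | $O(\sigma^\delta\log N)$ | $\tilde O(N(n^{1-\delta}+\sigma))$ |
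| DCS, $\eta=N^\delta$, $\delta\le1/2$ | $O(N^{\delta^2}\log N)$ | $\tilde O(N^{2-\delta})$ |

## VI. Lower Bounds

### A. Clients and Blocks

Both lower bounds use nodes with small subscriptions, called *clients*, that must each find a node whose subscription contains their own. Replication makes the remaining nodes cheap to connect.

**Lemma 7** (Degree bound for blocks). *Suppose that $V$ consists of clients and of blocks, each block being a set of $2|T|+b$ nodes with a common subscription. Suppose each client can be assigned to a block whose subscription contains its own, with at most $b$ clients per block. Then $D_{OPT}\le3$.*

*Proof:* Join the nodes of each block in a path. In each block, reserve two nodes for every topic. For each topic $t$, chain the blocks that subscribe to $t$ using their nodes reserved for $t$, with at most one new edge per node. Finally, attach each client to a separate unreserved node of its block. The result is a TCO of maximum degree at most 3. ■

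### B. Arbitrary Algorithms

We first turn disjointness into containment with a gap. Random labels ensure that clients cannot help one another.

**Lemma 8** (Gap construction). *Fix $c\ge1$ and $0<\gamma\le1/12$. There is a constant $\kappa$ such that the following holds for large $m$ and every power of two $\Gamma$ with $\log m\le\Gamma\le m^{\gamma/\kappa}$.*

*Let $Y$ be a list of $m$ subsets of $[c\log m]$, and let $x_1,\dots,x_r$ be such subsets, with $r\le m^2$ and repetitions allowed. In randomized time $\tilde O((m^{1+\gamma}+r)m^\gamma)$ we can construct:*

- *a topic set $T$ with $|T|\le\Gamma^\kappa\le m^\gamma$;*
- *sets $A_1,\dots,A_r\subseteq T$ of a common size $s\ge\Gamma$;*
- *for each $y\in Y$, a family $\mathcal F_y$ of at most $m^\gamma$ nonempty subsets of $T$.*

*With probability at least $1-1/m$, they satisfy:*

*(i) if $x_j\cap y=\emptyset$, then $A_j\subseteq F$ for some $F\in\mathcal F_y$;*

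*(ii) if $x_j\cap y\ne\emptyset$, then $|A_j\cap F|\le2s/\Gamma$ for all $F\in\mathcal F_y$;*

*(iii) $|A_j\cap A_{j'}|\le2s/\Gamma$ for all $j\ne j'$.*

*Proof:* In Lemma 1, choose a constant $\tau$ for which Merlin sends at most $\gamma\log_2m$ bits. Bob's message then has a constant length $\ell$. Repeat the steps after Merlin's message $\log_2\Gamma$ times with independent coins, and let Alice accept only if all repetitions accept. The error falls to $1/\Gamma$, and Bob has at most $\Gamma^\ell$ possible messages.

Let $s=\lceil18\,\Gamma\ln m\rceil$, and draw independent coin sequences $\omega_1,\dots,\omega_s$ for the repeated protocol. A topic is a triple $(i,z,a)$, where $i\in[s]$, $z$ is a message of Bob, and $a\in[\Gamma]$. There are at most $\Gamma^{\ell+4}$ topics, so we set $\kappa=\ell+4$.

For each $i$, the set $A_j$ contains one topic $(i,z,a)$. Here $z$ is Bob's message on input $x_j$ and coins $\omega_i$, and $a$ is a fresh uniform label. For each $y$ and each message $\mu$ of Merlin, let $F_{y,\mu}$ contain all $(i,z,a)$ such that Alice accepts $z$ given $y$, $\mu$ and $\omega_i$. Let $\mathcal F_y$ consist of the nonempty sets $F_{y,\mu}$.

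Property (i) follows from perfect completeness. Each intersection in (ii) is a sum of $s$ independent indicators of mean at most $1/\Gamma$. Each intersection in (iii) is at most the number of equal labels, which is also such a sum. Each bound thus fails with probability at most $e^{-s/(3\Gamma)}\le m^{-6}$, and there are at most $2m^4$ of them. Direct enumeration gives the running time. ■

**Theorem 2** (Quadratic barrier). *Assume Conjecture 1. For every $\delta>0$ there is an $\varepsilon>0$ such that, for both MinMax-TCO and MinAvg-TCO, no randomized algorithm with success probability at least $2/3$ achieves either of the following:*

*(a) ratio $N^\varepsilon$ in expected time $O(N^{2-\delta})$;*

*(b) ratio $O(\sigma^\varepsilon\log^CN)$ in expected time $O(n^{2-\delta}|T|^C)$, for any constant $C\ge0$.*

*For MinMax-TCO, this holds even if the algorithm only has to work when $D_{OPT}\le3$.*

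*Proof:* We may assume $\delta\le1$. Let $\gamma=\delta/12$, and let $c$ be the constant of Conjecture 1 for the saving $\gamma/2$. Take $\kappa$ from Lemma 8 and set $\varepsilon=\gamma/(3\kappa)$. Given an algorithm as in (a) or (b), we decide a Hitting Set instance $(X,Y)$ in time $\tilde O(m^{2-\gamma})$, contradicting the conjecture.

*Parameters.* All instances below have $n=O(m^{1+2\gamma})$, and hence $N=O(m^{1+3\gamma})$. In case (a), let $\Gamma$ be the largest power of two not exceeding $m^{\gamma/\kappa}$. Then $N^\varepsilon\le m^{2\varepsilon}=o(\Gamma)$. In case (b), let $\Gamma=\Theta(\log^{2C+2}m)$ be a power of two. Then $|T|$ is polylogarithmic and $\sigma^\varepsilon\le\Gamma^{\kappa\varepsilon}\le\sqrt\Gamma$.

In both cases the ratio is at most $\Gamma/16$ for large $m$, and the expected time is $O(m^{2-\delta/2})$. We stop each run at ten times this bound. It still succeeds with probability at least $2/3-1/10$.

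*Maximum degree.* Let $b=\lceil m^\gamma\rceil$. We first ensure that no $y$ is disjoint from more than $b$ sets of $X$. Process each $y\in Y$ in turn, and draw $\lceil48m\ln m/b\rceil$ independent uniform members of the original list $X$. If at least $24\ln m$ samples are undeleted and disjoint from $y$, scan $X$ and delete all sets disjoint from $y$. A hitting set is never deleted.

Suppose $j$ undeleted sets are disjoint from $y$ when it is processed. By the Chernoff bounds, except with probability $m^{-4}$, a scan occurs if $j>b$ and does not occur if $j\le b/8$. So with high probability each $y$ is disjoint from at most $b$ survivors, and there are at most $8m/b$ scans. This step takes time $\tilde O(m^{2-\gamma})$.

Apply Lemma 8 to the survivors. Create one client with subscription $A_j$ for each survivor $x_j$. Create a block of $2|T|+b$ nodes for each $y$ and each $F\in\mathcal F_y$, and also for each singleton $\{t\}\subseteq T$.

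If there is no hitting set, assign each client to a block given by (i). A block belonging to $y$ receives only clients whose sets are disjoint from $y$, hence at most $b$ of them. Lemma 7 gives $D_{OPT}\le3$, so a successful run returns a TCO of maximum degree below $\Gamma/2$.

If $x_j$ is a hitting set, its client shares at most $2s/\Gamma$ topics with any other node, by (ii), (iii) and $s\ge\Gamma$. Each of its $s$ topics has another subscriber, so it needs a neighbor on each of them. Its degree in every TCO is therefore at least $\Gamma/2$.

We run the algorithm $O(\log m)$ times and check whether some output is a TCO of maximum degree below $\Gamma/2$. Each check takes time $\tilde O(n\Gamma|T|)=\tilde O(m^{1+4\gamma})$. This decides the instance.

*Average degree.* We repeatedly delete sets of $X$ for which a disjoint $y$ has been found. In one iteration, repeat every remaining set equally often, to obtain a sequence of length $r$ with $m^{1+2\gamma}\le r\le2m^{1+2\gamma}$. Apply Lemma 8. Create a client for each $A_j$, and a single *server* for each $y$ and $F\in\mathcal F_y$. Run the algorithm. For each returned edge between a client of $x$ and a server of $y$, delete $x$ if $x\cap y=\emptyset$.

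Suppose there is no hitting set. One path per topic through the servers uses at most $m^{1+\gamma}|T|\le r$ edges. By (i), one more edge per client completes a TCO. A successful run thus returns at most $2r\cdot\Gamma/16$ edges, so at least half of the clients have degree below $\Gamma/2$.

Such a client has a neighbor on each of its $s$ topics. It therefore shares more than $2s/\Gamma$ topics with some neighbor. By (ii) and (iii), this neighbor is a server whose $y$ is disjoint from the client's set. So each iteration deletes at least half of the remaining sets with probability at least $1/2$.

After $O(\log m)$ iterations, $X$ is empty with high probability. If there is a hitting set, $X$ never becomes empty. This decides the instance. ■

Corollary 1(b) and Theorem 2(a) give the dichotomy stated in the introduction. For both problems, every ratio $N^\varepsilon$ with fixed $\varepsilon>0$ is attainable in time $N^{2-\Omega(1)}$. Under Conjecture 1, no ratio $N^{o(1)}$ is.

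### C. Local Divide Rules

Random partitioning is attractive because each node can choose its partition on its own [1]. We now bound the power of all such rules.

**Definition 3** (Local divide rule). *All nodes share a random string that is independent of the subscriptions. There are finitely many groups $(P_i,Q_i)$. Each node decides which sets $P_i$ and $Q_i$ to join using only the string, its identifier and its subscription. An edge is permitted if it joins $P_i$ to $Q_i$ for some $i$. The cost of the rule is $\sum_i(|P_i|+|Q_i|+|P_i||Q_i|)$.*

Ordinary partitions have $P_i=Q_i$. The model includes random partitioning, separation by subscription size, and data-independent hashing of subscriptions. It places no limit on the computation used to select an overlay from the permitted edges.

**Theorem 3** (Cost of local divide rules). *Fix $0<\delta<\delta'<1$ and $C\ge0$. For infinitely many $n$, there is a distribution on $n$-node instances with $D_{OPT}\le3$ and $|T|=n^{o(1)}$ that has the following property. If the permitted edges of a local divide rule contain a TCO of maximum degree at most $\sigma^\delta\log^CN$ with probability at least $1/2$, then the expected cost of the rule is at least $n^{2-\delta'}$.*

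We first describe the distribution. Choose $\delta<\delta_1<\delta_2<\delta'$ and let $p=1/(1-\delta_2)$. Choose an integer $\lambda\ge p$ with $\delta_2+1/\lambda<\delta'$. For large $m$, set

$$u=e^{\sqrt{\ln m}},\quad \beta=\lceil u^{\delta_1}\rceil,\quad q=\lceil u^{1-\delta_1}\rceil,\quad s=\lceil18\beta\ln m\rceil,\quad T=[s]\times[q]\times[\beta].$$

There are $m$ blocks of $2|T|+1$ nodes and $m$ clients, all with fixed identifiers. Each block draws independent uniform functions $h_1,\dots,h_s:[q]\to[\beta]$ and subscribes to all topics $(i,z,h_i(z))$. A uniformly random bijection matches clients to blocks. Each client draws independent uniform $z_1,\dots,z_s\in[q]$ and subscribes to the topics $(i,z_i,h_i(z_i))$ of its block.

We have $n=m^{1+o(1)}$ and $\sigma=sq=u^{1+o(1)}$. Lemma 7 gives $D_{OPT}\le3$. Write $\mathbf a$ for the subscription of a client and $\mathbf h$ for that of its block. Note that $\mathbf a$ is uniform on $([q]\times[\beta])^s$.

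**Lemma 9** (Correlation bound). *For large $m$ and all functions $f,f'$ with values in $[0,1]$,*

$$\mathbb E[f(\mathbf a)f'(\mathbf h)]\le(\mathbb Ef)^{1/p}(\mathbb Ef')^{1-1/\lambda}.$$

*Proof:* All norms refer to uniform probability measures. For $\varphi:[q]\times[\beta]\to\mathbb R_{\ge0}$ and $h:[q]\to[\beta]$, let $(S\varphi)(h)=\frac1q\sum_z\varphi(z,h(z))$. We claim that $\|S\varphi\|_\lambda\le\|\varphi\|_p$.

Normalize so that $\mathbb E\varphi^p=1$. Then $\varphi\le(q\beta)^{1/p}=O(u^{1-\delta_2})=o(q)$. Put $\xi=\varphi-1$. We use $y^\lambda\le e^{\lambda(y-1)}$ for $y\ge0$, the independence of the values $h(z)$, and $e^y\le1+y+y^2$ for $|y|\le1$. They give

$$\mathbb E(S\varphi)^\lambda\le\prod_z\mathbb E\,e^{\lambda\xi(z,h(z))/q}\le\exp\Big(\lambda\,\mathbb E\xi+\frac{\lambda^2}q\,\mathbb E\xi^2\Big).$$

Since $p>1$, there is a $c_p>0$ such that $(1+y)^p\ge1+py+c_p\,y^2/(1+|y|)$ for all $y\ge-1$. Indeed, the ratio of $(1+y)^p-1-py$ to $y^2/(1+|y|)$ is continuous and positive, has a positive limit at $0$, and tends to infinity with $y$. Substitute $y=\xi$ and take expectations. As $1+|\xi|=o(q)$, we obtain $\mathbb E\xi\le-(\lambda/q)\,\mathbb E\xi^2$. The exponent above is thus nonpositive, which proves the claim.

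The claim extends to $S^{\otimes s}$ by induction. For $\psi\ge0$, apply it in the first coordinate, exchange the two norms by Minkowski's inequality (as $p\le\lambda$), and apply the induction hypothesis:

$$\|S^{\otimes s}\psi\|_\lambda\le\Big\|\,\|S^{\otimes(s-1)}\psi\|_{p,\,a_1}\Big\|_{\lambda,\,h_2,\dots,h_s}\le\Big\|\,\|S^{\otimes(s-1)}\psi\|_{\lambda,\,h_2,\dots,h_s}\Big\|_{p,\,a_1}\le\|\psi\|_p.$$

Finally, $\mathbb E[f(\mathbf a)\mid\mathbf h]=(S^{\otimes s}f)(\mathbf h)$. Hölder's inequality bounds $\mathbb E[ff']$ by $\|f\|_p\|f'\|_{\lambda/(\lambda-1)}$, and the lemma follows since $f,f'\le1$. ■

*Proof of Theorem 3:* A client's overlap with a node outside its block is binomial with mean at most $s/\beta$. So with probability $1-o(1)$, all these overlaps are at most $2s/\beta$. In that event, a client with no neighbor in its block has degree at least $\beta/2>\sigma^\delta\log^CN$ in any TCO. Hence, with probability at least $1/2-o(1)$, every client has a permitted edge to its block.

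Fix the shared string and a group $(P_i,Q_i)$. Let $f(\mathbf a)$ be the fraction of client identifiers that would join $P_i$ with subscription $\mathbf a$. Let $f'(\mathbf h)$ be the fraction of blocks in which some node would join $Q_i$ with subscription $\mathbf h$. Put $x=m\,\mathbb Ef$, $y=m\,\mathbb Ef'$ and $\theta=2-\delta_2-1/\lambda$.

Pick a client uniformly at random. Its identifier and the index of its block are uniform and independent, both of each other and of $(\mathbf a,\mathbf h)$. By Lemma 9, the probability that it lies in $P_i$ while its block meets $Q_i$ is at most

$$m^{-\theta}x^{1/p}y^{1-1/\lambda}\le m^{-\theta}(x+y+xy).$$

The last step is the weighted AM–GM inequality for $x$, $y$ and $xy$, with weights $1/\lambda$, $1-1/p$ and $1/p-1/\lambda$.

A given client and a given block are unmatched with probability $1-1/m$, and their subscriptions are then independent. So the expected cost of the group is at least $x+y+(1-1/m)xy\ge(x+y+xy)/2$.

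The same argument applies with $P_i$ and $Q_i$ exchanged. Summing over groups and averaging over the shared string gives

$$1/2-o(1)\le4m^{-\theta}\,\mathbb E[\text{cost}].$$

Since $\theta>2-\delta'$ and $n=m^{1+o(1)}$, the expected cost is at least $n^{2-\delta'}$ for large $m$. ■

## VII. Conclusions

We have shown that the construction of topic-connected overlays can be accelerated on every workload, at a controlled cost in degree. A factor $O(\sigma^\delta\log N)$ reduces the leading term of the running time from $Nn$ to $Nn^{1-\delta}$. Under the Hitting Set conjecture, some polynomial loss is unavoidable, so a truly subquadratic method with a logarithmic guarantee must restrict the workload. For local divide rules, the exponent $2-\delta$ is an unconditional lower bound.

Two questions remain open. The constant $\varepsilon$ in Theorem 2 is much smaller than $\delta$, so the exact tradeoff for general algorithms is unknown. Also, DCS is sequential, and we do not know whether a distributed protocol with a few rounds can achieve the same tradeoff.
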